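# Observability of connected sets from non-metric similarities on analytic manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censi and Scaramuzza showed that a connected open subset of a sphere is determined, including its scale, by the order of its distances. We remove the assumptions of openness and of constant curvature. Consider a complete, simply connected, real-analytic Riemannian manifold, and a connected subset that, near one point, lies in no subanalytic set with empty interior. A typical smooth arc qualifies. We prove that the order of the distances determines the set up to isometry, apart from a scale factor when the manifold is Euclidean. It also determines the manifold up to scale, among such manifolds of the same dimension. On the 2-sphere and the hyperbolic plane we settle every connected set with more than one point: it is determined up to isometry if and only if it does not lie on a curve of constant geodesic curvature.

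## 1 Introduction

Suppose that the similarity of two points of an unknown set $\mathcal S\subset\mathbb M$ is an unknown strictly monotone function of their distance. The data then carry only the order of the distances. The observability theorem of Censi and Scaramuzza [1, Proposition 8] treats connected open sets. Such a set is determined up to isometry on spheres of dimension at least two and on the hyperbolic plane, and up to similarity in Euclidean space. Recovery of the scale is asserted there for all curved manifolds, but is proved only for these models.

The Euclidean question goes back to Shepard [2] and was developed in [3, 4]. The closest results are those of Arias-Castro, Berenfeld and Kane [5, Theorem 3.2] in Euclidean space, and of Coda and Arias-Castro [6, Theorem 3.7] on the sphere. Both require $\mathcal S$ to have interior points. The results of [7, 8] allow general geometry, but require $\mathcal S$ itself to be a geodesic space. Non-monotone transformations of distances were studied for Euclidean domains in [9, 10].

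None of these results applies to an ellipse or a fractal arc. We treat connected sets with no interior and no regularity, and we allow variable curvature. The main step shows that the unknown transformation of distances is automatically analytic near zero. We use comparisons between all pairs of points. The theorems of [5, 6] use only pairs with a common point and do not need connectedness, so they are not special cases of ours.

## 2 Definitions

For background, see [11] on Riemannian geometry and [12] on subanalytic sets.

Throughout, $(\mathbb M,d)$ and $(\tilde{\mathbb M},\tilde d)$ are connected, complete, real-analytic Riemannian manifolds. The set $\mathcal S\subset\mathbb M$ is connected and has more than one point. A *continuum* is a compact connected set with more than one point.

**Definition 1.** A *homothety* of ratio $\lambda>0$ is a diffeomorphism that multiplies the lengths of all tangent vectors by $\lambda$.

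**Definition 2.** As in [1], a map $\varphi:\mathcal S\to\tilde{\mathbb M}$ is a *wiggling* if, for all $x,y,z,w\in\mathcal S$,
$$d(x,y)<d(z,w)\iff \tilde d(\varphi x,\varphi y)<\tilde d(\varphi z,\varphi w).$$

**Definition 3.** A *warping* is a nonconstant map $\varphi:\mathcal S\to\tilde{\mathbb M}$ with $\tilde d(\varphi x,\varphi y)=m(d(x,y))$ for some continuous $m:[0,\infty)\to[0,\infty)$. It is *monotone* if $m$ can be taken nondecreasing.

**Definition 4.** The set $\mathcal S$ is *thick* at $x\in\overline{\mathcal S}$ if there is no neighborhood $U$ of $x$ such that $\mathcal S\cap U$ lies in a subanalytic set with empty interior.

**Definition 5.** A *model surface* is a complete simply connected surface of constant curvature. A *circle* in it is a complete curve of constant geodesic curvature. This includes geodesics, horocycles and equidistant curves.

Two classical facts are used repeatedly.

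*Boundary bumping* [13]. Let $X$ be a closed connected subset of a manifold, and let $B\subsetneq X$ be a point or a continuum. Every neighborhood of $B$ contains a continuum in $X$ that strictly contains $B$.

*Dini's theorem* [14]. A right derived number is a limit, possibly infinite, of difference quotients along some sequence approaching from the right. If a continuous function has a right derived number $\ge\alpha$ at each interior point of an interval, all its difference quotients there are $\ge\alpha$. The same holds with "left" or with "$\le$".

## 3 Main results

**Proposition 6 (regularity).** *Every wiggling of the connected set $\mathcal S$ is a monotone warping. For every warping $\varphi$, monotone or not:*

1. *$m(t)^2=g(t^2)$ for small $t\geq 0$, where $g$ is analytic at $0$ and $g'(0)>0$;*
2. *near each point of $\overline{\mathcal S}$, the map $\varphi$ is the restriction of an analytic map defined on an open subset of $\mathbb M$.*

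**Proposition 7 (arbitrary curvature).** *Suppose that $\dim\tilde{\mathbb M}=\dim\mathbb M$ and that the connected set $\mathcal S$ is thick at some point $x$. Let $\varphi$ be a wiggling, or any warping.*

1. *Near $x$, the map $\varphi$ is the restriction of a homothety between open sets.*
2. *If $\tilde{\mathbb M}=\mathbb M$ is not flat, the ratio of this homothety is $1$.*
3. *If both manifolds are simply connected, $\varphi$ agrees on all of $\mathcal S$ with a homothety of $\mathbb M$ onto $\tilde{\mathbb M}$.*

**Proposition 8 (model surfaces).** *Let $\mathbb M,\tilde{\mathbb M}$ be model surfaces. If the connected set $\mathcal S$ does not lie on a circle, every monotone warping of $\mathcal S$ extends to a homothety of $\mathbb M$ onto $\tilde{\mathbb M}$.*

*Moreover, if $\mathbb M$ is the sphere or the hyperbolic plane, then all wigglings $\mathcal S\to\mathbb M$ extend to isometries if and only if $\mathcal S$ does not lie on a circle.*

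**Corollary 9 (finite samples).** *Let $\mathcal S\subset\mathbb S^2$ be a continuum that does not lie on a circle. Let finite sets $\mathcal S_n\subset\mathcal S$ converge to $\mathcal S$ in Hausdorff distance, and let $\varphi_n:\mathcal S_n\to\mathbb S^2$ be wigglings. Then there are isometries $\iota_n$ with $\max_{x\in\mathcal S_n}d(\varphi_nx,\iota_nx)\to0$.*

**Typical arcs are thick.** This holds in the Baire sense for $C^\infty$ arcs in an analytic chart. Indeed, a subanalytic set with empty interior is covered by countably many compact pieces of analytic graphs $x_i=f((x_j)_{j\ne i})$. So an arc that fails to be thick has a subarc in such a graph.

Fix $i$, a rational parameter interval $I$, a rational polydisc, and an integer bound for the holomorphic function $f$ on it. Require $(x_j)_{j\neq i}$ to stay in the closed polydisc of half the size during $I$. The arcs admitting such an $f$ form a closed set, by Montel's theorem. This set has empty interior, because it omits every polynomial arc modified by a nonzero bump in $x_i$ supported in one half of $I$. There are only countably many choices of these data, which proves the claim.

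**The hypotheses cannot simply be dropped.**

- *Thickness.* A parallel of a sphere can be wiggled onto a smaller parallel.
- *Analyticity.* A smooth sphere may contain a flat disc, which can be shrunk.
- *Connectedness.* Add to a short thick smooth plane arc a distant point on one of its tangent lines. This point can be moved slightly without changing the order.
- *Monotonicity in Proposition 8.* On $\mathbb S^2$, join $e_1,e_2,e_3,-e_1$ successively by quarter great circles, and reflect the last arc in $e_1^\perp$. This replaces every inner product by its absolute value.

## 4 Proof of Proposition 6

### 4.1 Proof overview

For a connected set, the aim is the chain
$$\text{wigglings}\ \subset\ \text{warpings}\ \subset\ \text{local restrictions of analytic maps}.$$

The first inclusion is elementary. For the second, we put a piece of the graph of $\varphi$ in an analytic manifold of least possible dimension. The piece may have no tangent lines, but it has a limiting secant direction at each point, and this suffices to differentiate $g$ repeatedly on small intervals. The derivatives satisfy an analytic differential equation. Analytic continuation then carries the conclusion to distance zero. Gaining regularity step by step is a familiar strategy for functional equations [15].

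### 4.2 Proof details

*Step 1: reductions.* A wiggling preserves ties. It therefore defines a strictly increasing function $m$ on the interval $d(\mathcal S\times\mathcal S)$. If $m(0+)>0$, an infinite subset of $\mathcal S$ of small diameter has a bounded, uniformly separated image. This is impossible in a complete manifold. So $\varphi$ is uniformly continuous, the range of $m$ is an interval, and $m$ is continuous. If $\mathcal S$ is bounded, so is its image. Hence $m$ extends to a continuous nondecreasing function on $[0,\infty)$.

Every warping is uniformly continuous and extends to $\overline{\mathcal S}$ with the same $m$. **From now on $\mathcal S$ is closed.** The graph $\Gamma\subset\mathbb M\times\tilde{\mathbb M}$ of $\varphi$ is closed and connected. For two points of the product, let $q$ and $p$ be the squared distances of their first and second components. With $g(t)=m(\sqrt t)^2$,
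$$p=g(q)\quad\text{on }\Gamma\times\Gamma. \tag{1}$$

*Step 2: a minimal manifold.* Choose an analytic submanifold $L$ of the product, of least dimension $n$, that contains a continuum $C\subset\Gamma$. By boundary bumping, we may shrink both so that $L$ is a coordinate ball and $p,q$ are analytic on $L\times L$.

Suppose that an analytic function on a connected open subset of $L$ vanishes on a subcontinuum of $C$. Then it vanishes identically. Otherwise, take a point of the subcontinuum where the order of vanishing is least, say $r$. Some derivative of order $r-1$ vanishes on the subcontinuum and has nonzero gradient at this point. Near the point, its zero set is a manifold of dimension $n-1$ containing a continuum of $\Gamma$, a contradiction.

Applying this one variable at a time gives the following property.

**(U)** *An analytic function on $L$ (respectively $L\times L$), defined near a point of $C$ (respectively $C\times C$), vanishes near that point if it vanishes on a relative neighborhood in $C$ (respectively $C\times C$).*

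For $x\in C$, the function $q(x,\cdot)$ vanishes at $x$ and is positive on $C\setminus\{x\}$. It is therefore nonconstant on $L$, and so on every subcontinuum of $C$.

*Step 3: secant directions.* For each $x\in C$, choose $x_k\to x$ in $C\setminus\{x\}$ such that $(x_k-x)/|x_k-x|\to v_x$ in coordinates. We also require that the unit directions from $x$ to $x_k$, after projection to $\mathbb M$, converge to a vector $u_x$. Differentiating in the first variable, define analytic functions of $y\in L$:
$$a_x(y)=\partial_{v_x}q(x,y),\qquad b_x(y)=\partial_{v_x}p(x,y),\qquad a_x^*(y)=\partial_{u_x}q(x,y).$$
On the diagonal, $-\frac12\partial_x\partial_y(q+p)$ is the product metric. Hence $a_x+b_x\not\equiv0$. Also $a_x^*(x_k)\ne0$ for large $k$. Finally $a_x=\kappa a_x^*$, where $\kappa$ is the length of the projection of $v_x$ to $\mathbb M$.

We claim that $\kappa>0$, so that $a_x\not\equiv0$. If $\kappa=0$, then $b_x\not\equiv0$, and (U) gives a continuum $D\subset C$ on which $a_x^*b_x\neq0$. For $y\in D$, the numbers $q(x_k,y)$ approach $q(x,y)$ from a side independent of $y$. By (1), the corresponding difference quotients of $g$ tend to infinity, with a sign independent of $y$. This contradicts Dini's theorem on the nondegenerate interval $q(x,D)$.

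Now let $D\subset C$ be any continuum on which $a_x\neq0$. The same difference quotients tend to $b_x(y)/a_x(y)$. By Lemma 10 below, $g$ is $C^1$ in the interior of $q(x,D)$. So for each $x\in C$, the function $g$ is $C^1$ near $q(x,y)$ for all $y$ in a dense open subset of $C$. For these $y$, the chain rule along the chosen sequences gives
$$b_x(y)=g'(q)\,a_x(y),\qquad b_y(x)=g'(q)\,a_y(x). \tag{2}$$

*Step 4: higher derivatives.* For $x\in C$, consider the analytic one-form
$$\theta_x=a_x\,d_yp(x,\cdot)-b_x\,d_yq(x,\cdot)$$
on $L$. By (2), any $n$ of these forms annihilate $v_y$ for a dense set of $y\in C$. By (U), their determinant vanishes identically. Cramer's rule then gives an analytic vector field $Y\not\equiv0$ on $L$ annihilated by all the $\theta_x$.

Let $Y$ act on the second variable, so that $a_xYp=b_xYq$ on $C\times L$. If $Yq\equiv0$, then $Yp\equiv0$ by (U), which contradicts the nondegeneracy of $\partial_x\partial_y(q+p)$. So $\Omega=\{Yq\ne0\}$ meets $C\times C$ in a dense open set. On $\Omega$ put
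$$\rho_0=p,\qquad \rho_{j+1}=Y\rho_j/Yq.$$
For $x\in C$ we have
$$\partial_{v_x}\rho_j=\rho_{j+1}a_x. \tag{3}$$
For $j=0$ this is the defining property of $Y$. To pass from $j$ to $j+1$, apply $Y$, which commutes with $\partial_{v_x}$:
$$(\partial_{v_x}\rho_{j+1})Yq+\rho_{j+1}Ya_x=(Y\rho_{j+1})a_x+\rho_{j+1}Ya_x.$$

We now construct nested nonempty open intervals $J_j\subset q(C\times C)$ on which $g$ is $C^j$, with
$$g^{(j)}(q)=\rho_j\quad\text{on }(C\times C)\cap\Omega\cap q^{-1}(J_j). \tag{4}$$
The case $j=0$ is (1). Given (4), choose $x$ and a continuum $D$ such that $\{x\}\times D$ lies in this set and $a_x\neq0$ on $D$. By (3) and Lemma 10, $g^{(j)}$ is $C^1$ on the interior $J_{j+1}$ of $q(x,D)$. At every pair in $(C\times C)\cap\Omega\cap q^{-1}(J_{j+1})$, the chain rule and (3) give $g^{(j+1)}(q)a_x=\rho_{j+1}a_x$. We may cancel $a_x$ by density and continuity.

*Step 5: analyticity on an interval.* Let $\ell\geq0$ be least with $dq\wedge d\rho_0\wedge\dots\wedge d\rho_\ell\equiv0$. After multiplication by a power of $Yq$, each such form is analytic on $L\times L$. So (U) gives a point of $(C\times C)\cap\Omega\cap q^{-1}(J_\ell)$ where $dq,d\rho_0,\dots,d\rho_{\ell-1}$ are independent. Near it, $\rho_\ell=H(q,\rho_0,\dots,\rho_{\ell-1})$ with $H$ analytic. By (4),
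$$g^{(\ell)}=H(t,g,\dots,g^{(\ell-1)})$$
on an open subinterval of $J_\ell$, so $g$ is analytic there. By (U), $p=g(q)$ on a nonempty open subset of $L\times L$. Therefore $dq\wedge dp\equiv0$ on $L\times L$.

*Step 6: analyticity at zero.* Put $\tau=q+p$ and fix $x_0\in C$. The analytic Morse lemma with parameters gives coordinates $(x,\xi)$ near $(x_0,x_0)$ in which $\tau=|\xi|^2$. The function $q$ is locally constant on the positive level sets of $\tau$. For $n\ge2$ these sets are connected. For $n=1$, exchanging the two points exchanges the two components and preserves $q$. In either case $q=A(\tau)$. The function $A$ is analytic at $0$, because $q$ is even and analytic along a $\xi$-axis.

The metrics pulled back to $L$ from the two factors are thus $A'(0)$ and $1-A'(0)$ times the product metric. If $A'(0)=0$, the first projection is locally constant, which is impossible on a graph. If $A'(0)=1$, then $g=0$ near $0$, so $\varphi$ is locally constant and hence constant. Therefore $0<A'(0)<1$, and $g(t)=A^{-1}(t)-t$ for small $t\ge 0$. This proves part 1.

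*Step 7: extension of the map.* Let $N$ be a small neighborhood of $x$ in $\mathcal S$. Let $W$ be the span of the vectors $\exp_{\varphi x}^{-1}(\varphi y)$, $y\in N$, and choose $y_i\in N$ giving a basis. Near $\varphi x$, the set $\varphi(N)$ lies in the analytic submanifold obtained by exponentiating a small ball of $W$. The functions $\tilde d(\cdot,\varphi y_i)^2$ form a chart on this submanifold, because their gradients at $\varphi x$ form a basis of $W$. In this chart, $\varphi(z)$ has coordinates $g(d(z,y_i)^2)$. These extend analytically to all $z\in\mathbb M$ near $x$. □

**Lemma 10.** *Let $u,r$ be continuous real functions on a continuum $D$, with $u$ nonconstant on every subcontinuum. Let $h$ be continuous on an interval containing $u(D)$. Suppose that every $r(y)$ is a right derived number of $h$ at $u(y)$, or that every $r(y)$ is a left one. Then $h$ is $C^1$ in the interior of $u(D)$.*

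*Proof:* Let $D'$ be a subcontinuum. By Dini's theorem, all difference quotients of $h$ on $u(D')$ lie between $\min_{D'}r$ and $\max_{D'}r$. Let $D'$ shrink to a point $y$. Infinitely many of the intervals $u(D')$ extend to the same side of $t=u(y)$. Hence the difference quotients over all pairs of points tending to $t$ from this side converge to $r(y)$.

It follows that $r$ takes at most two values on $u^{-1}(t)$, a left limit $\alpha$ and a right limit $\beta$. If both occur and $\alpha\ne\beta$, the sets
$$\{u<t\}\cup\{u=t,\ r=\alpha\},\qquad \{u>t\}\cup\{u=t,\ r=\beta\}$$
are closed, nonempty, and partition $D$. This is impossible. So $r=k\circ u$, and $k$ is continuous by compactness. Dini's theorem now gives $h'=k$. □

## 5 Proof of Proposition 7

Let $\Phi$ be the analytic extension of $\varphi$ near $x$. The analytic function
$$\tilde d(\Phi z,\Phi w)^2-g(d(z,w)^2)$$
vanishes for $z,w\in\mathcal S$ near $x$. By thickness, applied to one variable at a time, it vanishes identically. Its second-order terms along the diagonal show that $\Phi$ multiplies lengths by $\lambda=\sqrt{g'(0)}$. The dimensions agree, so part 1 follows. In particular $m(t)=\lambda t$ for small $t$.

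An isometry between connected open subsets of complete, simply connected, analytic Riemannian manifolds extends to a global isometry [11, Chapter VI, §6]. By rescaling, the same is true of homotheties.

For part 2, lift $\Phi$ and extend it to a homothety of the universal cover. If $\lambda\neq1$, this map or its inverse is a contraction $h$, of ratio $\lambda_0<1$. The orbits of $h$ converge, so the curvature satisfies $|\mathrm{Rm}|(z)=\lambda_0^{2k}|\mathrm{Rm}|(h^kz)\to0$. Thus $\mathbb M$ is flat.

For part 3, we may now assume that $\tilde{\mathbb M}=\mathbb M$ and that $\varphi$ fixes a neighborhood $N$ of $x$ in $\mathcal S$ pointwise. Put
$$r=\sup\{\rho:\ m(t)=t\text{ for all }t\in d(\mathcal S\times\mathcal S)\cap[0,\rho]\}\in(0,\infty],$$
and shrink $N$ to have diameter less than $r$. Let $F$ be the closed set of fixed points of $\varphi$, and let $B$ be its component containing $x$. For $w\in N$, the set $d(w,B)$ is an interval on which $m$ is the identity, and it contains $d(w,x)<r$. By maximality of $r$,
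$$d(w,y)\le r\qquad(w\in N,\ y\in B). \tag{5}$$

We claim that every $y\in B$ is interior to $F$ in $\mathcal S$. Otherwise there are $y_k\to y$ with $\varphi y_k\ne y_k$. Along a subsequence, the directions from $y_k$ to $\varphi y_k$ converge to a unit vector $v$ at $y$.

Let $w\in N$ satisfy $d(w,y)<r$ and lie outside the cut locus $\mathrm{Cut}(y)$. The function $d(w,\cdot)^2$ is smooth near $y$, and it takes equal values at $y_k$ and $\varphi y_k$ for large $k$. So its derivative along $v$ is zero. With (5), this gives, for some finite $R$,
$$N\subset\{d(y,\cdot)=r\}\ \cup\ \mathrm{Cut}(y)\ \cup\ \exp_y\{\xi\perp v:\ |\xi|\le R\}.$$

All three sets have measure zero. They are also subanalytic. Indeed, $d(y,w)\le t$ means that $w=\exp_y\xi$ for some $|\xi|\le t$. The cut points are the points $\exp_y\xi$ such that $d(y,\exp_y s\xi)=s|\xi|$ for $s=1$ but for no $s\in(1,2]$. Locally these descriptions use only bounded quantifiers and Boolean operations, which preserve subanalyticity [12]. This contradicts thickness and proves the claim.

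If $r=\infty$, the same argument applies to every $y\in F$. Then $F$ is open and closed, so $F=\mathcal S$. If $r<\infty$, then $B$ is compact by (5). Were $B\ne\mathcal S$, boundary bumping would give a larger connected subset of $F$. So $B=\mathcal S$. □

## 6 Proof of Proposition 8

### 6.1 Proof overview

Realize a model surface of curvature $K\neq0$ as $\{\langle x,x\rangle=1/K\}$ in Euclidean 3-space, or as one sheet of this set in Minkowski 3-space. For $K=0$ use $\mathbb R^2$.

In this section, $q(x,y)=\langle x-y,x-y\rangle$ is the squared *chord*, and $p$ is the squared chord in the target. A squared chord is an increasing function of the squared distance, analytic and with derivative $1$ at zero. So Proposition 6 again gives $p=g(q)$ on $\Gamma\times\Gamma$, with $g$ analytic at $0$. After rescaling the target, whose curvature we call $\tilde K$,
$$g(t)=t+g_2t^2+g_3t^3+\cdots.$$

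If $\mathcal S$ lies on no circle, we prove
$$\text{monotone warpings}\ =\ \text{monotone warpings with $g$ linear near }0\ =\ \text{restrictions of homotheties}.$$
The first equality is Proposition 11. Its main difficulty is a family of curves with elliptic curvature, which survives our Taylor computation and is excluded by a separate algebraic argument. The second equality is Proposition 14, which rules out folding along a geodesic.

### 6.2 Proof details

A unit-speed curve $\gamma$ with unit normal $\mathbf n$ and geodesic curvature $k$ satisfies
$$\gamma''=k\mathbf n-K\gamma,\qquad \mathbf n'=-k\gamma'. \tag{6}$$
Put $G=k^2+K$, and use tildes for curves in the target. On a circle, $\gamma'''=-G\gamma'$. Hence $f(s)=q(z,\gamma(s))$ satisfies $f'''=-Gf'$ for every $z$. In particular, the squared chord of a circular arc of length $h$ is the solution $P_G(h)$ with $P_G(0)=P_G'(0)=0$ and $P_G''(0)=2$.

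**Proposition 11.** *If $g$ is not the identity near $0$, then $\mathcal S$ lies on a circle.*

*Proof:* We first note the following fact.

**(D)** *No analytic surface $L\subset\mathbb M\times\tilde{\mathbb M}$ satisfies $p=g(q)$ on $L\times L$.*

Indeed, the two pulled-back metrics would agree, and their sum is positive definite. So $L$ would locally be the graph of an isometry, giving $\tilde K=K$ and $p=q$.

Fix a point $(o,\varphi o)$ of $\Gamma$ and a small ball $U$ around it. With $E=p-g(q)$, put
$$X_1=\{z\in U:E(z,\cdot)=0\text{ on }\Gamma\cap U\},\qquad X=\{z\in X_1:E(z,\cdot)=0\text{ on }X_1\}.$$
The defining functions extend to a common complex neighborhood, so $X$ is an analytic set. It contains $\Gamma\cap U$, and $E=0$ on $X\times X$. By (D), $\dim X\le1$. Near $(o,\varphi o)$, the set $X$ is therefore a finite union of arcs issuing from this point, otherwise disjoint and regular analytic. By boundary bumping, $\Gamma$ contains an initial piece of one of them.

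The two projections of this arc have equal speeds, and by Lemma 12 below both are circular. Parametrize the circles by arc length as $\gamma,\tilde\gamma$, with $\gamma(0)=o$. Then $P_{\tilde G}=g(P_G)$ near $0$. Thus $c=\tilde G-G$ is nonzero, and comparing terms in $h^4$ gives $g''(0)=-c/6$.

Suppose that points $z\in\mathcal S$ off the circle $\gamma$ accumulate at $o$. By analytic continuation, $p(\varphi z,\tilde\gamma(s))=g(q(z,\gamma(s)))$ for $s$ on both sides of $0$. Let $s_z$ be the parameter near $0$ of the closest point to $z$, and let $A=q(z,\gamma(s_z))>0$. Both squared chords are critical at $s_z$, so
$$q(z,\gamma(s_z+h))=A+BP_G(h),\qquad p(\varphi z,\tilde\gamma(s_z+h))=g(A)+\tilde BP_{\tilde G}(h).$$
By (6),
$$B=1-k\eta-\tfrac12KA,\qquad \tilde B=1-\tilde k\tilde\eta-\tfrac12\tilde Kg(A).$$
Here $\eta,\tilde\eta$ are the components of the chords along $\mathbf n,\tilde{\mathbf n}$, and $|\eta|\sim|\tilde\eta|\sim\sqrt A$ as $A\to0$.

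We obtain $g(A+Bt)=g(A)+\tilde Bg(t)$ for small $t\geq0$. Two differentiations at $t=0$ give
$$\tilde B=g'(A)B,\qquad B=g'(A)g''(0)/g''(A).$$
So $B$ and $\tilde B$ are $1+O(A)$, which forces $k=\tilde k=0$ and $c=\tilde K-K$. The first-order terms of $\tilde B=g'(A)B$ now give $g''(0)=-c/2$. This contradicts $g''(0)=-c/6\neq0$.

Hence $\mathcal S$ lies on a circle near each of its points. This circle is unique and locally constant, so it is constant. □

**Lemma 12.** *Let $\gamma,\tilde\gamma$ be unit-speed analytic arcs in model surfaces. Suppose that their squared chords satisfy $p=g(q)$, where $g$ is analytic and is not the identity. Then $k$ and $\tilde k$ are constant.*

*Proof:* Put $G_j=\langle\gamma^{(j)},\gamma^{(j)}\rangle$, so that $G_2=G$. Let $\Delta$ denote a quantity for $\tilde\gamma$ minus the same quantity for $\gamma$. Write $q(s,t)=q(\gamma(s),\gamma(t))$ in the variables $h=s-t$ and $\sigma=(s+t)/2$. Then
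$$G_j=-\tfrac12\big(\tfrac14\partial_\sigma^2-\partial_h^2\big)^jq\,\big|_{h=0}.$$
Hence $q=h^2+q_4h^4+q_6h^6+\cdots$, with $q_4=-G/12$ and $q_6=(G_3-\frac34G'')/360$. Next, $p-q=g_2h^4+e_6h^6+e_8h^8+\cdots$, with
$$e_6=2g_2q_4+g_3,\qquad e_8=g_2(q_4^2+2q_6)+3g_3q_4+g_4.$$
The formula for $G_j$ gives $\Delta G_3=360e_6$ and $\Delta G_4=-20160e_8+360e_6''$. With the constants $c=-12g_2$ and $e=360g_3$, we get
$$\Delta G=c,\qquad \Delta G_3=5cG+e,\qquad \Delta G_4=c\big(\tfrac{35}3G^2+\tfrac{28}3G_3-2G''\big)+14eG+\text{const}.$$
On the other hand, (6) gives
$$G_3=k'^2+G^2,\qquad G_4=k''^2+2Gk'^2+G^3-GG''+\tfrac94G'^2.$$
Substitution yields
$$\Delta(k'^2)=3cG+e-c^2, \tag{7}$$
$$\Delta(k''^2)=c\big(12G^2+\tfrac{22}3k'^2-G''\big)+(12e-7c^2)G+\text{const}. \tag{8}$$

The difference $b=\tilde k^2-k^2=c+K-\tilde K$ is constant. Suppose that $u=k^2$ is not constant. If $b=0$, then $\tilde k=\pm k$, and (7) gives $c=0$. The arcs are then congruent and $g$ is the identity, a contradiction. Exchanging the arcs if necessary, we may assume $b>0$.

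Combine $kk'=\tilde k\tilde k'$ with (7), and set $w=-\Delta(k'^2)/b$. Then $w=\mu u+\nu$, with $\mu=-3c/b$ and $\nu$ constant, and
$$k'^2=(u+b)w,\qquad \tilde k'^2=uw.$$
Differentiation gives $k''=k(w+\mu(u+b))$ and $\tilde k''=\tilde k(w+\mu u)$. Therefore
$$\Delta(k''^2)=b\big(w^2-\mu^2u(u+b)\big),\qquad G''=6\mu u^2+4(\mu b+\nu)u+2b\nu.$$
So (8) is a polynomial identity in $u$ whose left side has degree at most one.

If $c=0$, the left side is constant. Then $e=0$, so $w=0$ and $k'=0$, a contradiction. If $c\neq0$, the coefficient of $u^2$ gives $12+\frac{22}3\mu-6\mu=0$, that is, $\mu=-9$. Thus
$$k'^2=(k^2+b)(\nu-9k^2).$$
Here $\nu>0$, because $k$ is real and nonconstant. The quartic has four distinct roots, so $k$ extends to an elliptic function on $\mathbb C$. Its poles are simple, with residues $\pm i/3$.

Continue the linear system (6) along paths avoiding the poles. On a ray approaching a pole $s_0$, its coefficient matrix has norm at most $\frac1{3|s-s_0|}+O(1)$. Gronwall's inequality gives $\gamma'=O(|s-s_0|^{-1/3})$. So every branch of $\gamma$ stays bounded on radial approach to any point of $\mathbb C$.

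We now show that the arc is algebraic. Since $q_4$ is not constant, Lemma 13 below shows that $g$ is algebraic. Let $F(t,g(t))=0$ be a polynomial relation of least degree in the second variable. Near the origin, $F(t,v)=(v-g(t))F_1(t,v)$, where $F_1$ is analytic and $F_1(t,g(t))\ne0$ for small $t>0$.

Let $W$ be the real Zariski closure of the arc $(\gamma,\tilde\gamma)$. Then $F(q,p)=0$ on $W\times W$. Near a point of the arc where $W$ is nonsingular, $F_1(q,p)$ is not identically zero, so $p=g(q)$ on $W\times W$ there. By (D), $\dim W=1$.

It follows that a nonconstant coordinate of $\gamma$ is an algebraic function of $k$. Some branch of this function has a pole over a point of the Riemann sphere. Lift a path leading to that pole through the branched covering $k:\mathbb C\to\mathbb C\cup\{\infty\}$. We obtain a branch of $\gamma$ that tends to infinity at a finite value of $s$. This contradicts the bound above. □

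The next proof combines the Thomsen closure condition of web geometry [16] with a count of differentials in the spirit of Ax [17]. Curves whose chords depend only on $s-t$ are the screw lines of [9]. They are also the exceptional curves in Charalambides's work on distinct distances [18].

**Lemma 13.** *For arcs as in Lemma 12, if $g$ is not algebraic, then $q(s,t)$ depends only on $s-t$.*

*Proof:* Work near a pair $(s_0,t_0)$ with $q_sq_t\neq0$. There,
$$g^{(j)}(q)=(q_t^{-1}\partial_t)^jp. \tag{9}$$
For $t=t_0$, both $q$ and the right side are rational in the coordinates of $(\gamma(s),\tilde\gamma(s))$. So there is a least $\ell$ such that $\tau,g(\tau),\dots,g^{(\ell)}(\tau)$ are algebraically dependent, and $\ell\ge1$.

After moving the base pair slightly, a relation of least degree in $g^{(\ell)}$ can be solved as an analytic equation $g^{(\ell)}=H(\tau,g,\dots,g^{(\ell-1)})$. Its solution curves foliate an open subset of $\mathbb R^{\ell+1}$. Let $I$ be a local submersion to $\mathbb R^\ell$ that is constant on these curves.

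Let $J(s)$ list the derivatives of $(\gamma,\tilde\gamma)$ of orders $0,\dots,\ell$. Let $V$ be the real Zariski closure of the curve $J$. We may assume that $V$ is nonsingular at $J(s_0)$ and $J(t_0)$. For $j\le \ell$, the right side of (9) is a rational expression $R_j(J(s),J(t))$. Put $\pi=(q,R_0,\dots,R_{\ell-1})$.

By Zariski density, $R_j(z,w)=R_j(w,z)$ and $R_\ell=H(\pi)$ on $V\times V$ near the base pair. For fixed $z\in V$, the curve $t\mapsto\pi(z,J(t))$ therefore follows a solution curve. By symmetry, so does $s\mapsto\pi(J(s),w)$. Hence the differential of $I\circ\pi$ on $V\times V$ at $(J(s),J(t))$ has the form
$$(\xi,\zeta)\mapsto\alpha_s(\xi)+\beta_t(\zeta), \tag{10}$$
with $\alpha_s$ independent of $t$ and $\beta_t$ independent of $s$.

Consider the tuples $(s_1,s_2,s_3,t_1,t_2,t_3)$, with $s_i$ near $s_0$ and $t_i$ near $t_0$, such that
$$q(s_1,t_2)=q(s_2,t_1),\qquad q(s_1,t_3)=q(s_3,t_1).$$
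They form an analytic manifold $\mathcal C$ with coordinates $s_1,s_2,s_3,t_1$. We claim that $Q_1=q(s_2,t_3)$ and $Q_2=q(s_3,t_2)$ agree on $\mathcal C$.

Let $Z\subset V^6$ be the Zariski closure of the image of $\mathcal C$ under $J$. It is irreducible, and $\pi(z_1,w_i)=\pi(z_i,w_1)$ on it. Put $\Psi=(\pi(z_2,w_3),\pi(z_3,w_2))$.

Suppose that $dQ_1\wedge dQ_2\not\equiv0$. Then $\Psi(\mathcal C)$ contains a product of two arcs of the curve $(\tau,g,\dots,g^{(\ell-1)})$. By minimality of $\ell$, this product is Zariski dense in $\mathbb R^{2\ell+2}$. So $d\Psi$ is surjective at the points of a nonempty Zariski open subset of $Z$, including some point coming from $\mathcal C$.

At such a point, (10) shows that every tangent vector to $Z$ satisfies $\alpha_1+\beta_i=\alpha_i+\beta_1$ for $i=2,3$. Here $\alpha_i,\beta_i$ are the values of $\alpha_{s_i},\beta_{t_i}$ on its components. Hence $\alpha_2+\beta_3=\alpha_3+\beta_2$. This says that $dI$ takes equal values on the two components of $d\Psi$, which contradicts surjectivity.

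So $dQ_1\wedge dQ_2\equiv0$. As $dQ_1\neq0$, the function $Q_2$ is locally a function of $Q_1$. Setting $s_1=s_2=s_3$ shows that $Q_2=Q_1$, as claimed.

Put $\Lambda=q_s/q_t$. Differentiating $Q_1=Q_2$ in $s_3$ at $s_3=s_2$ gives
$$\Lambda(s_2,t_2)=q_s(s_2,t_1)/q_t(s_1,t_2)\quad\text{whenever }q(s_1,t_2)=q(s_2,t_1).$$
Exchange the indices $1$ and $2$ and multiply:
$$\Lambda(s_1,t_1)\Lambda(s_2,t_2)=\Lambda(s_1,t_2)\Lambda(s_2,t_1).$$
Shrinking these rectangles gives $\partial_s\partial_t\log|\Lambda|=0$, and this identity continues analytically to the diagonal. There $q=h^2+O(h^4)$, so $\Lambda$ is analytic and equals $-1+O(h^3)$. Thus $\log|\Lambda|$ is a function of $s$ plus a function of $t$, and its gradient vanishes on the diagonal. So $\Lambda\equiv-1$, that is, $q_s+q_t=0$. □

**Proposition 14.** *Suppose that $g$ is nondecreasing and is the identity near $0$, and that $\mathcal S$ lies on no circle. Then $\varphi$ extends to an isometry.*

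*Proof:* There is a point $x\in\mathcal S$ with no neighborhood in $\mathcal S$ lying on a circle. Let $N$ be a neighborhood of $x$ in $\mathcal S$ so small that $\varphi$ preserves its chords.

The functions $q(\cdot,y)$ span a four-dimensional space $\mathcal U$. It consists of the affine functions, with $|\cdot|^2$ added when $K=0$. The zero set of each nonzero member lies on a circle. So we can choose four points $x_i\in N$ whose evaluations form a basis of $\mathcal U^*$. This is equivalent to invertibility of the matrix $Q=(q(x_i,x_j))$.

Choose $c_i$ with $\sum c_i=K/2$ and $\sum c_ix_i=0$, and also $\sum c_i|x_i|^2=1$ if $K=0$. Then $Qc=\mathbf 1$, so $K=2\,\mathbf 1^{\mathsf T}Q^{-1}\mathbf 1$. The image points have the same matrix, and therefore $\tilde K=K$.

Distance-preserving maps between subsets of a model surface extend to isometries. So we may assume that $\tilde{\mathbb M}=\mathbb M$ and that $\varphi$ fixes $N$ pointwise. Let $T\in(0,\infty]$ be the supremum of those $\tau$ for which $g$ is the identity on $q(\mathcal S\times\mathcal S)\cap[0,\tau]$. Shrink $N$ so that $q<T$ on $N\times N$.

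If $z\in\mathcal S$ and $q(x,z)<T$, then $q(\varphi z,\cdot)-q(z,\cdot)\in\mathcal U$ vanishes near $x$ in $\mathcal S$. It is therefore zero, and $\varphi z=z$. This settles the case $T=\infty$.

Let $T<\infty$, and let $B$ be the component of $x$ in the set of fixed points. As in (5), $q\le T$ on $N\times B$, so $B$ is a continuum. Call $y\in B$ *bad* if it is a limit of points that are not fixed.

Near a bad point $y$, the map $\varphi$ agrees with an isometry $\iota\ne\mathrm{id}$ that fixes the nearby points of $B$. So $\iota$ is the reflection in a geodesic $l$ through $y$. Any $w\in N$ with $q(w,y)<T$ is equidistant from $z$ and $\iota z$ for all $z\in\mathcal S$ near $y$, and so lies on $l$. Thus
$$N\subset l\cup\{q(\cdot,y)=T\}.$$
By the choice of $x$, we conclude that $x\in l$, that $q(x,y)=T$, and that $x$ is a limit of points $w\in N\setminus l$ with $q(w,y)=T$. In particular, $q(x,\varphi z)=q(x,z)$ for all $z\in\mathcal S$ in a neighborhood of $B$.

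Suppose that $B\ne\mathcal S$. Take continua $B_k\supsetneq B$ in $\mathcal S$ that shrink to $B$. For large $k$, the function $g$ is the identity on the interval $q(x,B_k)$, so this interval lies in $[0,T]$. Each $B_k$ contains a point $y_k$ that is not fixed, and necessarily $q(x,y_k)=T$. Along a subsequence, $y_k$ converges to a bad point $y$.

Take $l,\iota,w$ as above for this $y$. For both $z=y_k$ and $z=\iota y_k$, bilinearity gives
$$q(w,z)=T-2\langle w-x,\,z-y\rangle.$$
The circles $\{q(\cdot,y)=T\}$ and $\{q(x,\cdot)=T\}$ cross $l$ orthogonally, and the unit normal to $l$ is a constant ambient vector. So, for $w$ close to $x$ and $k$ large, $w-x$ and $y_k-y$ are both nearly parallel to this vector. The reflection therefore reverses the sign of the inner product.

Hence $q(w,y_k)$ and $g(q(w,y_k))=q(w,\iota y_k)$ lie strictly on opposite sides of $T$. This is impossible, because $g$ is nondecreasing and $g(T)=T$. So $B=\mathcal S$. □

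Propositions 11 and 14 prove the first assertion of Proposition 8. A homothety of a curved model surface onto itself is an isometry, so only the converse remains.

Let $\mathcal S$ lie on a circle with invariant $G$. Every value in $[K,\infty)$ is the invariant of some circle. Choose $0<\lambda<1$ on the sphere and $\lambda>1$ on the hyperbolic plane, so that $G/\lambda^2\ge K$. Since $P_{G/\lambda^2}(\lambda h)=\lambda^2P_G(h)$, there is a map to another circle that multiplies every chord by $\lambda$. It is a wiggling and does not preserve distances. □

## 7 Proof of Corollary 9

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Dilate and translate the target sphere in $\mathbb R^3$ so that the image of $\mathcal S_n$ contains the origin and has Euclidean diameter $1$. Call the resulting maps $\psi_n$. Along a subsequence, the target spheres converge on bounded sets to a sphere or a plane $\tilde{\mathbb M}$.

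Given $\varepsilon>0$, there is a $j$ such that, among any $j$ points in a set of diameter $1$, two are closer than $\varepsilon$. For some $\delta>0$ and all large $n$, the set $\mathcal S_n$ contains $j$ points that are $\delta$-separated. Since order is preserved, $d(x,y)<\delta$ implies $|\psi_nx-\psi_ny|<\varepsilon$. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a continuous map $\psi:\mathcal S\to\tilde{\mathbb M}$. Its image has diameter $1$, and it reverses no strict inequality between distances.

The map $\psi$ also preserves ties. Suppose that two pairs at distance $t$ have image distances $a<b$. Let $O\subset\mathcal S\times\mathcal S$ be the open set of pairs with image distance in $(a,b)$. By connectedness, every value in $(a,b)$ occurs on $O$. All pairs in $O$ have distance $t$, since no strict inequality is reversed. Each $\psi_n$ preserves the ties among sample pairs in $O$, so the image distance under $\psi$ is constant on $O$. This is a contradiction.

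Thus the image distance is a nondecreasing function of the distance. This function is continuous, because its range is an interval. So $\psi$ is a monotone warping, and by Proposition 8 it extends to a homothety $\mathbb S^2\to\tilde{\mathbb M}$. In particular $\tilde{\mathbb M}$ is a sphere, and the dilation factors converge to its radius. Undoing the dilations and translations gives the conclusion. □
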